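# Patch decomposition against the smallest outer approximation: bounds independent of the number of objectives and continuous variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Patch decomposition methods for multi-objective mixed-integer convex optimization fix the integer variables, treat the resulting continuous problems (patches), and use linearizations to discard the other integer assignments. We ask how many patches have to be visited when a good linearization exists but is not known. Suppose that there are $m$ integer variables with at most $R$ values each. Suppose also that $k$ valid linear inequalities, which may involve all variables, show that all but $K$ assignments are infeasible or strictly dominated. For $m\log_2R\le k\le R^m$, we give a randomized algorithm that finds every weakly efficient assignment, and hence an enclosure of any width, after
$$K\exp\Big(O\big(\sqrt{m\ln(mR)\ln k}\big)\Big)$$
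visits in expectation. The bound does not depend on the number of objectives, the number of continuous variables, or the width. Here a visit reveals values and gradients on a whole patch, the integer variables may be fixed at fractional values, and only visits are counted. The exponent is optimal up to a constant factor if $m\le R\le k^{1/5}$ and $\ln k\,\ln R\le m/100$. We also prove that the cost becomes exponential in $m$ if single evaluations are counted, if only integer patches are allowed, or if the linearization is measured in patches instead of inequalities.

**Key Words:** multi-objective optimization, mixed-integer optimization, enclosure, outer approximation, information complexity

**Mathematics subject classifications (MSC 2010):** 90C11, 90C25, 90C29, 90C60

## 1 Introduction

A multi-objective mixed-integer optimization problem asks for the simultaneous minimization of several functions of continuous and integer variables. We study the convex case
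$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad x=(x_C,x_I)\in X:=X_C\times X_I. \tag{MOMICP}$$
The components of $f\colon\mathbb R^{n+m}\to\mathbb R^p$ and $g\colon\mathbb R^{n+m}\to\mathbb R^q$ are convex and continuously differentiable. The set $X_C\subseteq\mathbb R^n$ is a compact box, and $X_I=[l_I,u_I]\cap\mathbb Z^m$ with $l_I,u_I\in\mathbb Z^m$. Each of the $m\ge1$ integer variables takes at most $R\ge2$ values.

Fixing $x_I$ gives a continuous convex problem, called a patch. Methods that assemble the nondominated set from patches appear in [5, 18]. The HyPaD algorithm of Eichfelder and Warnow [10] combines patches with outer approximation [8, 14]. Linearizations collected on some patches give lower bounds for all others, so that most assignments may never have to be examined. This saving is a stated goal of [10]. The termination proof given there, however, allows every assignment to be enumerated.

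Worst-case results cannot explain such a saving. For one objective, the number of first-order queries is $2^m$ up to factors that are polynomial in the dimension and logarithmic in the data [3, 4]. Optimality certificates may need $2^m$ points [2], and outer approximation can take exponentially many iterations on simple examples [15]. An instance-dependent guarantee was obtained by Diessel [7] for two objectives. It counts steps that are themselves mixed-integer problems, and so it does not bound the work needed to exclude assignments.

In this paper we compare an algorithm with the best outer approximation of the given instance. Assume that $k$ unknown valid inequalities leave only $K$ assignments to be considered. Our algorithm then visits $K\exp(O(\sqrt{m\ln(mR)\ln k}))$ patches in expectation, for $m\log_2R\le k\le R^m$ (Theorem 5.3). For binary variables and polynomial $k$ and $K$, this replaces $2^m$ by $\exp(O(\sqrt m\ln m))$. The algorithm does not need to know $k$ or $K$. We are not aware of a published bound of this kind.

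It is essential that the $k$ inequalities may involve the continuous variables and the objective values, as those of HyPaD do. Such descriptions can be exponentially smaller than descriptions in the integer variables alone. In fact, we show that they cannot be found by individual evaluations. There are binary problems with $k\le5m^3$ and $K=1$ that require $2^{m-O(m/\log m)}$ evaluations of functions and gradients (Theorem 7.1). The subexponential bound is therefore a property of patches.

The key step is to visit the patch at the average of several undecided assignments. Consider any unknown inequality that cuts into the relaxations of all these assignments. After the visit, it is redundant for at least one of them, simultaneously for all continuous variables and objective values. This gives a finite measure of progress that involves neither a tolerance nor the dimensions $n$ and $p$. A lower bound based on an arithmetic construction shows that the exponent, including its dependence on $R$, is optimal for $m\le R\le k^{1/5}$ and $\ln k\ln R\le m/100$ (Theorem 6.4).

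Several ideas are borrowed. Sampling from the undecided objects goes back to Clarkson [6]. Our counting argument follows the pattern of Alon and Frankl [1] and of Hunter, Milojević, Sudakov and Tomon [16], who count unions of random sets and obtain a similar square root for disjointness. We count sums instead, and remove one element at a time, much as in the proof of the sunflower lemma [11]. Turning hyperplanes into faces by squaring, as we do in the lower bounds, is a known device [12, 13].

The paper is organized as follows. Section 2 fixes notation and the cost model, and Section 3 introduces certificates. Section 4 studies averaged patches. Section 5 presents the algorithm and its analysis. Section 6 proves the matching lower bound, and Section 7 shows that the features of the model are needed.

## 2 Notations and Definitions

Vector inequalities are read componentwise, $e$ is the all-ones vector, $[j]:=\{1,\dots,j\}$, and $t_+:=\max\{t,0\}$. The feasible set $S$ of (MOMICP) is assumed to be nonempty. As in [10], a compact box $B$ with $f(S)\subseteq\operatorname{int}(B)$ is known.

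A point $x\in S$ is *efficient* if no $x'\in S$ satisfies $f(x')\le f(x)$ and $f(x')\ne f(x)$. It is *weakly efficient* if no $x'\in S$ satisfies $f(x')<f(x)$. In these cases we also call the assignment $x_I$ efficient or weakly efficient. The images of the efficient points form the nondominated set $\mathcal N$. Since $S$ is compact, every point of $f(S)$ is greater than or equal to some point of $\mathcal N$. We write
$$P:=f(S)+\mathbb R^p_+,\qquad P^\circ:=f(S)+\operatorname{int}(\mathbb R^p_+).$$
Thus $x\in S$ is weakly efficient if and only if $f(x)\notin P^\circ$.

**Definition 2.1** ([9]) *Finite sets $L,U\subseteq\mathbb R^p$ define an* enclosure *if $\mathcal N\subseteq(L+\mathbb R^p_+)\cap(U-\mathbb R^p_+)$. Its* width *is the maximum of $\min_i(u_i-l_i)$ over all $l\in L$ and $u\in U$ with $l\le u$.*

The functions are unknown to the algorithm, which has access to them as follows.

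**Definition 2.2** *For $z\in[l_I,u_I]$, the* patch *at $z$ is $X_C\times\{z\}$. It is an* integer patch *if $z\in X_I$. A* visit *to a patch reveals $f$, $g$ and their gradients at all of its points. An* evaluation *reveals this information at a single point of $X_C\times[l_I,u_I]$.*

We count visits or evaluations. All other computation, including the work on relaxations, is free. This is the usual convention of information complexity [3].

Let $\Omega:=X_C\times[l_I,u_I]\times B$ and
$$\mathcal C:=\{(x,\eta)\in\Omega\mid g(x)\le0,\ f(x)\le\eta\}.$$
The linearization at a point $\hat x$ consists of the $p+q$ inequalities
$$f(\hat x)+Df(\hat x)(x-\hat x)\le\eta,\qquad g(\hat x)+Dg(\hat x)(x-\hat x)\le0. \tag{2.1}$$
By convexity they hold on $\mathcal C$.

For a finite set $Z\subseteq[l_I,u_I]$, let $\mathcal R(Z)$ be the set of all $(x,\eta)\in\Omega$ that satisfy (2.1) for every $\hat x\in X_C\times Z$. This is the relaxation of [10] with all points of the visited patches as linearization points. It is compact and convex, and it contains $\mathcal C$. The points known to be strictly dominated form the set
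$$P^\circ_Z:=\{f(x)\mid x\in S,\ x_I\in Z\}+\operatorname{int}(\mathbb R^p_+)\subseteq P^\circ .$$
Both $\mathcal R(Z)$ and $P_Z^\circ$ are determined by the visits to $Z$.

## 3 Certificates

We now describe the outer approximations with which an algorithm is compared.

**Definition 3.1** *A* cut *is a linear inequality in $(x,\eta)$ that holds on $\mathcal C$. Let $k\ge1$. A $(k,K)$-certificate consists of at most $k$ cuts and a set $E\subseteq X_I$ with $|E|\le K$ such that the following holds. Whenever $(x,\eta)\in\Omega$ satisfies all these cuts and $x_I\in X_I\setminus E$, we have $\eta\in P^\circ$.*

The cuts thus show that every assignment outside $E$ is infeasible or strictly dominated. In particular, $E$ contains all weakly efficient assignments. If linearizing at a finite set $\mathcal X$ discards all but $K$ assignments in this sense, then there is a certificate with $k=(p+q)|\mathcal X|$. The points of $\mathcal X$ may be chosen with full knowledge of the instance.

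Continuous variables can make a certificate much smaller; compare [15, 17]. For instance, the $2m+1$ inequalities
$$\pm(z_i-\tfrac12)\le y_i\quad(i\in[m]),\qquad \textstyle\sum_i y_i\le \tfrac m2-\tfrac14$$
exclude every $z\in\{0,1\}^m$. An implied inequality in $z$ alone excludes at most one binary vector, because the midpoint of any two distinct binary vectors extends to a solution.

Our algorithm will find all weakly efficient assignments. This suffices for every enclosure.

**Lemma 3.2** *Suppose that $Z$ contains all efficient assignments. Then, for every $\varepsilon>0$, an enclosure of width at most $\varepsilon$ can be computed from the integer patches in $Z$.*

*Proof.* Membership in $P$ is decided by convex feasibility problems on these patches. Let $U$ be the set of all $u\in\varepsilon\mathbb Z^p\cap(B+[0,\varepsilon]^p)$ with $u\in P$ and $u-\varepsilon e\notin P$. Put $L:=U-\varepsilon e$.

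Round $y\in\mathcal N$ up to $u\in\varepsilon\mathbb Z^p$. Then $u-\varepsilon e<y\le u$. Since $y$ is nondominated, $u\in U$, so $L$ and $U$ define an enclosure.

Suppose that $l\in L$ and $u\in U$ satisfy $\min_i(u_i-l_i)>\varepsilon$. Both lie on the grid, so $u-\varepsilon e\ge l+\varepsilon e\in P$. This contradicts $u\in U$. □

## 4 Averaged patches

The first lemma explains what a visit to a fractional patch achieves.

**Lemma 4.1** *Suppose that $(x^1,\eta^1),\dots,(x^j,\eta^j)\in\Omega$ all violate the same cut, and let $\bar z:=\frac1j\sum_ix^i_I$. Then at least one of these points lies outside $\mathcal R(\{\bar z\})$.*

*Proof.* Otherwise their average $(\bar x,\bar\eta)$ lies in the convex set $\mathcal R(\{\bar z\})$. The point $\bar x$ belongs to the patch at $\bar z$, so we may take $\hat x=\bar x$ in (2.1). This gives $f(\bar x)\le\bar\eta$ and $g(\bar x)\le0$, that is, $(\bar x,\bar\eta)\in\mathcal C$. But the average also violates the cut, a contradiction. □

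Lemma 4.1 guarantees progress for only one member of a tuple. However, many tuples have the same average, and a single visit serves all of them. The next lemma quantifies this.

**Lemma 4.2** *Let $\emptyset\ne V\subseteq X_I$ and $s\in\mathbb N$. Let a set $D(z)\subseteq V$ be given for every $z\in[l_I,u_I]$. Assume that every nonempty tuple of at most $s$ elements of $V$ has an entry in $D(\bar z)$, where $\bar z$ is its average. Then there is $j\in[s]$ such that the average $\bar z$ of $j$ independent uniform elements of $V$ satisfies*
$$\mathbb E\,\frac{|D(\bar z)|}{|V|}\ \ge\ \frac{1}{s\,2^{s+2}\,(sR)^{m/s}} .$$

*Proof.* The sum of $s$ elements of $X_I$ takes at most $M:=(sR)^m$ values. Put $\delta:=(2\,s!\,M)^{-1/s}$, so that $\delta\ge1/(2sM^{1/s})$. Call a tuple in $V^s$ *poor* if $|D(\bar z)|\le\delta|V|$ holds for the average $\bar z$ of each of its nonempty subtuples.

Apply the assumption to a poor tuple, remove the entry it provides, and repeat. This orders the tuple as $z^1,\dots,z^s$ such that
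$$z^i\in D(b^i/i),\qquad b^i:=z^1+\dots+z^i,\qquad i=s,s-1,\dots,1.$$
We count these ordered tuples. There are at most $M$ choices for $b^s$. Given $b^i$, there are at most $\delta|V|$ choices for $z^i$, and each determines $b^{i-1}=b^i-z^i$. Hence there are at most $s!\,M(\delta|V|)^s=|V|^s/2$ poor tuples.

For a uniform tuple in $V^s$, the sum of $|D(\bar z)|/|V|$ over all nonempty subtuples therefore has expectation at least $\delta/2$. There are fewer than $2^s$ sets of positions, so one of them contributes at least $\delta\,2^{-s-1}$. Let $j$ be its size. □

## 5 Main Algorithm

The algorithm has to deal with the fact that $P^\circ$ is unknown. It does so by ranking the assignments. For $z\in X_I\setminus Z$ let
$$t(z):=\min\{e^\top\eta\mid (x,\eta)\in\mathcal R(Z),\ x_I=z,\ \eta\notin P^\circ_Z\},$$
with $\min\emptyset=\infty$. The underlying set is compact, so a finite minimum is attained. We call $z\in X_I\setminus Z$ *open* if $t(z)<\infty$. Throughout, $J:=\lceil m\log_2R\rceil$.

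**Algorithm 1** Patch decomposition with averaged patches

**Input:** the boxes defining $X$ and $B$, access to patches

**Output:** a set $Z$ of visited patches

1. Set $Z:=\emptyset$.
2. **while** there is an open assignment **do**
   - (a) Sort the open assignments by nondecreasing $t(z)$.
   - (b) Choose $j\in[J]$ uniformly at random.
   - (c) Draw open assignments $z^1,\dots,z^j$ independently, taking the one of rank $i$ with probability proportional to $1/i$.
   - (d) Visit the patch at $\bar z:=(z^1+\dots+z^j)/j$ and add $\bar z$ to $Z$.
3. **return** $Z$

The normalizing constant in step (c) is at most $1+\ln|X_I|\le2J$. Hence, if $A$ is an initial segment of the ranking, each element of $A$ is drawn with probability at least
$$\frac1{2J|A|}. \tag{5.1}$$

**Lemma 5.1** *When Algorithm 1 stops, $Z$ contains all weakly efficient assignments.*

*Proof.* If $x$ is weakly efficient, then $(x,f(x))\in\mathcal R(Z)$ and $f(x)\notin P^\circ_Z$. So $x_I$ is open unless it lies in $Z$. □

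For the analysis we use the level
$$t^*:=\min\{e^\top f(x)\mid x\text{ weakly efficient},\ x_I\notin Z\}\in\mathbb R\cup\{\infty\},$$
which the algorithm does not know. We call $(x,\eta)\in\mathcal R(Z)$ *critical* if
$$x_I\in X_I\setminus Z,\qquad \eta\notin P^\circ,\qquad e^\top\eta\le t^*.$$
Let $A$ be the set of the integer parts $x_I$ of all critical points.

**Lemma 5.2** *The set $A$ consists exactly of the open assignments $z$ with $t(z)\le t^*$. In particular, it is an initial segment of the ranking. It is nonempty as long as there is an open assignment.*

*Proof.* Since $P_Z^\circ\subseteq P^\circ$, every $z\in A$ is open and satisfies $t(z)\le t^*$.

Conversely, let $z$ be open with $t(z)\le t^*$, and let $(x,\eta)$ attain $t(z)$. Suppose that $\eta\in P^\circ$. Then $f(x')<\eta$ for some efficient $x'$, and so $e^\top f(x')<t^*$. The definition of $t^*$ gives $x_I'\in Z$. Thus $\eta\in P^\circ_Z$, a contradiction. Hence $(x,\eta)$ is critical.

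If $t^*<\infty$ is attained at $x$, then $(x,f(x))$ is critical. If $t^*=\infty$, then $A$ contains every open assignment. □

We can now prove the main result.

**Theorem 5.3** *Suppose that* (MOMICP) *has a $(k,K)$-certificate. Put $\Lambda:=m\ln(JR)$ and $\lambda:=\ln(8kJ)$. Then Algorithm 1 finds all weakly efficient assignments, and the expected number of its visits is at most*
$$256\,(K+1)\,k^3J^4\exp\big(2\sqrt{\Lambda\lambda}\,\big).$$
*For $m\log_2R\le k\le R^m$ and $k\ge2$ this is $K\exp(O(\sqrt{m\ln(mR)\ln k}))$, with an absolute constant. No further visits are needed to compute an enclosure of any prescribed positive width.*

*Proof.* By Lemmas 5.1 and 3.2, only the number of visits has to be bounded. Fix the certificate, with set $E$, and repeat cuts if necessary so that there are exactly $k$.

We divide the run into phases. A phase ends when a new element of $E$ is visited or when the algorithm stops. There are at most $K+1$ phases. Since $E$ contains all weakly efficient assignments, $t^*$ is constant during a phase. Consequently the set of critical points can only shrink during a phase.

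For $i\in[k]$, let $V_i\subseteq A$ be the set of integer parts of the critical points that violate the $i$-th cut. By Definition 3.1, $A\setminus E\subseteq V_1\cup\dots\cup V_k$. While the phase lasts, put
$$\Psi:=|A\cap E|+\sum_{i=1}^k|V_i|,$$
and put $\Psi:=0$ once it has ended. Then $\Psi$ never increases. By Lemma 5.2 we have $1\le|A|\le\Psi\le(k+1)R^m$ during the phase. We claim that the value $\Psi'$ after one further iteration satisfies, conditionally on the past,
$$\mathbb E\,\Psi'\le(1-\theta)\Psi,\qquad \theta:=\frac{\exp(-2\sqrt{\Lambda\lambda})}{64k^2J^3}. \tag{5.2}$$

First, consider the case $|A\cap E|\ge\Psi/2$. Then $|A\cap E|\ge|A|/2$. By (5.1), the algorithm chooses $j=1$ and draws an element of $A\cap E$ with probability at least $1/(4J^2)\ge\theta$. This ends the phase, so (5.2) holds.

Next, consider the case $|A\cap E|<\Psi/2$. Then some $V:=V_i$ satisfies
$$|V|\ge\frac{\Psi}{2k}\ge\frac{|A|}{2k}. \tag{5.3}$$
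For $z\in[l_I,u_I]$, let $D(z)$ consist of those $z'\in V$ for which no currently critical point with integer part $z'$ both violates the $i$-th cut and lies in $\mathcal R(\{z\})$. A visit to $z$ either ends the phase or removes all of $D(z)$ from $V_i$. In both cases it lowers $\Psi$ by at least $|D(z)|$.

Every tuple from $V$ has an entry in $D(\bar z)$, where $\bar z$ is its average. Otherwise we could choose for each entry a point of $\mathcal R(\{\bar z\})$ with this integer part that violates the $i$-th cut. This would contradict Lemma 4.1.

We may therefore apply Lemma 4.2, and we take $s:=\lceil\sqrt{\Lambda/\lambda}\,\rceil$. Since $\lambda\ge1$ and $\Lambda\le J\ln(2J)\le J^2$, we have $s\le J$. In particular, $(sR)^m\le\exp(\Lambda)$. Let $j\le s$ be the number given by the lemma.

The algorithm chooses this $j$ with probability $1/J$. By (5.1) and (5.3), it then draws each tuple in $V^j$ with probability at least $(4kJ|V|)^{-j}$. Thus
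$$\frac{\Psi-\mathbb E\,\Psi'}{|V|}\ \ge\ \frac{(4kJ)^{-s}}{J}\cdot\frac{\exp(-\Lambda/s)}{s\,2^{s+2}}\ \ge\ \frac{\exp(-s\lambda-\Lambda/s)}{4J^2}\ \ge\ \frac{\exp(-2\sqrt{\Lambda\lambda})}{32kJ^3}.$$
The last step uses $s\lambda\le\lambda+\sqrt{\Lambda\lambda}$ and $\Lambda/s\le\sqrt{\Lambda\lambda}$. Together with (5.3), this proves (5.2).

By (5.2) and Markov's inequality, a phase is still running after $\nu$ iterations with probability at most $\min\{1,(k+1)R^m(1-\theta)^\nu\}$. Summing over $\nu\ge0$ bounds its expected length by
$$\frac{\ln((k+1)R^m)+2}{\theta}\le\frac{4kJ}{\theta}.$$
Multiplication by $K+1$ gives the stated bound. In the stated range of $k$ we have $\Lambda=O(m\ln(mR))$, $\lambda=O(\ln k)$ and $\ln k\le\Lambda$. Since $K\ge1$, the asymptotic form follows. □

**Remark 5.4** Finitely many linearization points per patch suffice if the certificate has some slack. Suppose that $\mathcal R(Z)$ is built from a fixed finite set of points on each visited patch. Suppose also that the maximum of the resulting linearizations underestimates each $f_i$ and each $g_j$ on that patch by at most $\gamma$. The proof of Lemma 4.1 then gives $f(\bar x)\le\bar\eta+\gamma e$ and $g(\bar x)\le\gamma e$. Hence Theorem 5.3 remains true for certificates whose cuts hold at all such points of $\Omega$. Examples are the inequalities (2.1) with right-hand sides increased by $\gamma$.

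## 6 Optimality of the exponent

All instances in this and the next section have a continuous variable $x_0\in[0,2]$, the objective $f=x_0e$ with arbitrary $p\ge1$, and $B=[-1,3]^p$. A *query* is a visit or an evaluation, as specified in each result.

A randomized algorithm *solves* a class of instances with $\nu$ queries if, on each instance of the class, it makes at most $\nu$ queries and returns an enclosure of width at most $1/2$ with probability at least $2/3$. An algorithm that is always correct and makes at most $\nu$ queries in expectation yields one that solves the class with $3\nu$ queries.

**Lemma 6.1** *Consider a random instance with fixed $X$ that depends on a uniform bit $\sigma\in\{0,1\}$ and on further random data. Assume that*

(i) *with probability at least $9/10$, the instance belongs to the class and $\mathcal N=\{\sigma e\}$;*

(ii) *every fixed query has a fixed reference answer, which is the true answer with probability at least $1-\rho$.*

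*Then at least $1/(10\rho)$ queries are needed to solve the class.*

*Proof.* Take an algorithm that solves the class with $\nu$ queries, and stop it after $\nu$ queries on every input. By (i), with probability at least $3/5$ it returns bound sets of width at most $1/2$ that enclose $\sigma e$.

Now run it with the same coin tosses on the reference answers. This run is independent of the instance. By (ii), it differs from the true run with probability at most $\nu\rho$. Bound sets that enclose both $0$ and $e$ have width at least $1$, so the reference run succeeds with probability at most $1/2$. Hence $3/5\le1/2+\nu\rho$. □

To hide one function behind another, we use a smooth maximum. Let $\psi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. For convex and continuously differentiable functions $G_1,G_2$ put
$$G_1\vee G_2:=G_1+\psi(G_2-G_1).$$
This function is continuously differentiable. It is convex because $(u,v)\mapsto u+\psi(v-u)$ is convex and nondecreasing in both arguments. It is at least $G_2-\frac12$. Wherever $G_2\le G_1$, it has the value and the gradient of $G_1$.

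We now describe the hard instances. Fix integers $b,r,h\ge1$, $\beta\ge2$ and $1\le d\le br$, and put $\alpha:=2^h$. Let $\Xi$ be the set of $b\times r$ matrices $\xi$ with entries in $\{0,\dots,\alpha-1\}$, and denote their rows by $\xi^1,\dots,\xi^b$. We encode $\xi$ by a vector $w(\xi)$ of length
$$\omega:=brh+br(r+1)/2.$$
Its *digit coordinates* are the binary digits of the entries of $\xi$. Its *product coordinates* are the numbers $\xi^\ell_i\xi^\ell_j$ for $\ell\in[b]$ and $i\le j$.

Let $W\subseteq\mathbb R^\omega$ be the box with range $[0,1]$ for digits and $[0,(\alpha-1)^2]$ for products. On $W$, the $\ell_1$-distance of some digit coordinates from fixed binary values is an affine function. We write $\delta_\xi(w)$ for the affine function that gives the distance of all digits of $w$ from those of $\xi$.

For all $\ell$, all $i\le j$ and all $u,u'\in\{0,\dots,\alpha-1\}$, we impose the *consistency constraints*
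$$|w_{\ell ij}-uu'|\le\alpha^2\delta(w).$$
Here $w_{\ell ij}$ is the product coordinate. The term $\delta(w)$ is the distance of the digits of entry $(\ell,i)$ from those of $u$, plus the distance of the digits of entry $(\ell,j)$ from those of $u'$. These are at most $2br^2\alpha^2$ linear inequalities. Their solutions in $W$ with binary digits are exactly the points $w(\xi)$.

A *test* $\tau$ consists of vectors $a^\ell\in\{0,\dots,\beta-1\}^r$ and numbers $c^\ell\in\{0,\dots,r\alpha\beta-1\}$ for $\ell\in[b]$. Expanding the squares gives an affine function $T_\tau$ on $\mathbb R^\omega$ with
$$T_\tau(w(\xi))=\sum_{\ell=1}^b\big((a^\ell)^\top\xi^\ell-c^\ell\big)^2 .$$
Independently and uniformly, we draw a bit $\sigma$, a matrix $\xi^*\in\Xi$, and
$$k_0:=\big\lceil2(r\alpha\beta)^b\ln(10|\Xi|)\big\rceil$$
tests. Put $w^*:=w(\xi^*)$. We *keep* the tests with $T_\tau(w^*)\ne0$.

Let $Q_0$ be the convex hull of the barycenters of all sets $w(\Xi')$ with $\Xi'\subseteq\Xi$ and $|\Xi'|\ge\alpha^d$. Let $Q:=\operatorname{conv}(Q_0\cup\{w^*\})$. Choose a common Euclidean Lipschitz constant $c>0$ for all possible functions $T_\tau$, and put
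$$\gamma:=\frac1{(\omega+1)|\Xi|},\qquad \mu:=10\gamma^{-2}k_0c^2 .$$
Define
$$G_1(w):=\mu\operatorname{dist}(w,Q)^2,\qquad G_2(w):=10\gamma^{-2}\sum_{\tau\text{ kept}}(\gamma-T_\tau(w))_+^2,$$
$$F:=(G_1\vee G_2)+\sigma\,(1-2\delta_{\xi^*})_+^2 .$$
The instance has the variables $x_0$ and $w\in W$, the consistency constraints, and the constraint $F(w)\le x_0$. The digits are integer variables. The products may be declared either integer or continuous.

**Lemma 6.2** *With probability at least $9/10$, the instance has $\mathcal N=\{\sigma e\}$ and a $(k_0+2br^2\alpha^2,\,1)$-certificate.*

*Proof.* Let $\xi\ne\xi^*$. Given the vectors $a^\ell$, a random test vanishes at $w(\xi)$ with probability $(r\alpha\beta)^{-b}$. With probability at least $1-1/\beta\ge1/2$, some $\ell$ satisfies $(a^\ell)^\top\xi^\ell\ne(a^\ell)^\top\xi^{*\ell}$. So a test vanishes at $w(\xi)$ and is kept with probability at least $(r\alpha\beta)^{-b}/2$. By the choice of $k_0$ and a union bound, with probability at least $9/10$ every $\xi\ne\xi^*$ has such a test. Assume that this is the case.

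From $F(w)\le x_0\le2$ we get $G_2(w)\le5/2$. Hence $T_\tau(w)\ge\gamma/2$ is a cut for every kept test. Together with the consistency constraints, these cuts exclude every point with binary digits except $w^*$.

Kept tests satisfy $T_\tau(w^*)\ge1$. Thus $G_1(w^*)=G_2(w^*)=0$ and $F(w^*)=\sigma$, which gives $\mathcal N=\{\sigma e\}$. □

**Lemma 6.3** *Fix $w\in W$ and let $\pi$ be its projection onto $Q_0$. Then $F(w)=\mu\|w-\pi\|^2$ and $\nabla F(w)=2\mu(w-\pi)$ hold with probability at least $1-\rho$, where*
$$\rho:=(\alpha^d+1)\,\alpha^{-br}+k_0\beta^{-d}.$$

*Proof.* Consider the three conditions

1. $(w^*-\pi)^\top(w-\pi)\le0$,
2. $T_\tau(\pi)\ge\gamma$ for all drawn tests,
3. $\delta_{\xi^*}(w)\ge1/2$.

Under the first condition, $\pi$ is also the projection of $w$ onto $Q$. Under the second, $(\gamma-T_\tau(w))_+\le c\|w-\pi\|$, and so $G_2(w)\le\mu\|w-\pi\|^2$. Under the third, the last term of $F$ and its gradient vanish. Together they imply the assertion, so it remains to bound their failure probabilities.

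The set $\{u\mid(u-\pi)^\top(w-\pi)>0\}$ is convex and disjoint from $Q_0$. It contains fewer than $\alpha^d$ of the points $w(\xi)$, since otherwise it would contain their barycenter, which lies in $Q_0$. So the first condition fails with probability at most $\alpha^{d-br}$.

The third condition fails for at most one value of $\xi^*$, since distinct digit vectors have distance at least $1$.

For the second condition, use Carathéodory's theorem to write $\pi$ as a convex combination of at most $\omega+1$ of the barycenters that define $Q_0$. One of them, belonging to a set $\Xi'$, has weight at least $1/(\omega+1)$. Each $T_\tau$ takes nonnegative integer values on $w(\Xi)$. Therefore $T_\tau(\pi)\ge\gamma$ unless $T_\tau$ vanishes on all of $w(\Xi')$.

Let $d_\ell$ be the dimension of the affine hull of $\{\xi^\ell\mid\xi\in\Xi'\}$. An affine subspace of dimension $j$ contains at most $t^j$ points of $\{0,\dots,t-1\}^r$, because some $j$ coordinates determine its points. Hence $\alpha^d\le|\Xi'|\le\alpha^{\sum_\ell d_\ell}$, that is, $\sum_\ell d_\ell\ge d$.

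If $T_\tau$ vanishes on $w(\Xi')$, then each $a^\ell$ lies in a fixed subspace of dimension $r-d_\ell$. By the same counting fact, this has probability at most $\prod_\ell\beta^{-d_\ell}\le\beta^{-d}$. A union bound over the $k_0$ tests completes the proof. □

It remains to choose the parameters.

**Theorem 6.4** *Consider the class of instances with a $(k,1)$-certificate, one continuous variable, and at most $m\ge2$ integer variables with at most $R$ values each.*

(a) *If $m\le R\le k^{1/5}$ and $\ln k\,\ln R\le m/100$, then solving this class requires at least*
$$\tfrac1{10}\exp\Big(\tfrac1{100}\sqrt{m\ln R\,\ln k}\Big)\quad\text{visits.}$$

(b) *If $R=2$, $k\ge m^4$ and $\ln k\,\ln m\le m/400$, then it requires at least*
$$\tfrac1{10}\exp\Big(\tfrac1{100}\sqrt{m\ln k/\ln m}\Big)\quad\text{visits.}$$

*Proof.* Declare all coordinates of $w$ integer. A visit then reveals nothing about the random data except $F$ and $\nabla F$ at one point. So Lemmas 6.1 to 6.3 apply.

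In both parts, once $b$ is chosen, let $r$ be the largest even integer with $2br^2\le m$. Put $d:=br/2$ and $\beta:=\alpha$. We will have $\sqrt{m/(2b)}\ge20$ and $h\le r$. It follows that
$$r\ge0.9\sqrt{m/(2b)},\qquad \omega\le m,\qquad \ln(10|\Xi|)\le m,\qquad \rho\le(k_0+2)\,\alpha^{-br/2}.$$

(a) The assumptions give $m\ge500\ln^2R$, and hence $R\ge m\ge240$. Let $b:=\lfloor\ln k/(5\ln R)\rfloor$. Then
$$\frac{\ln k}{10\ln R}\le b\le\frac{m}{500\ln^2R},$$
so $r\ge14\ln R\ge70$. Let $\alpha$ be the largest power of two with $\alpha^2\le R$. Then $\alpha\ge R^{1/4}$ and $h\le\ln R\le r$, and every variable takes at most $R$ values.

We have $k_0\le3R^{2b+1}\le R^{4b}$. The certificate therefore has at most $R^{4b}+R^2\le R^{5b}\le k$ cuts. Moreover,
$$\rho\le R^{5b-br/8}\le R^{-br/20}.$$
Finally, $br\ge0.9\sqrt{mb/2}\ge\frac15\sqrt{m\ln k/\ln R}$, and Lemma 6.1 gives the claim.

(b) Let $\alpha:=2$, so that all integer variables are binary, and let $b:=\lfloor\ln k/(4\ln m)\rfloor$. Then $m\ge1600\ln^2m$ and
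$$\frac{\ln k}{8\ln m}\le b\le\frac m{1600\ln^2m}.$$
This gives $r\ge16\log_2m$ and $4r\le m$. We have $k_0\le3m^{b+1}\le m^{3b}$, so the certificate has at most $m^{3b}+4m\le m^{4b}\le k$ cuts. Moreover,
$$\rho\le m^{4b}\,2^{-br/2}\le2^{-br/4}.$$
Since $br\ge\frac15\sqrt{m\ln k/\ln m}$, Lemma 6.1 gives the claim. □

In the range of part (a), Theorems 5.3 and 6.4 show that the optimal number of visits for $K=1$ is
$$\exp\Big(\Theta\big(\sqrt{m\ln R\,\ln k}\big)\Big).$$

## 7 Limits of the approach

In this final section we change one feature of the model at a time. Each change makes the cost exponential in $m$.

First, we count evaluations instead of visits. Then almost complete enumeration is unavoidable, even if the algorithm may evaluate anywhere in the box.

**Theorem 7.1** *Let $m\ge8$. Solving the class of instances with $m$ binary variables, at most $m^2$ continuous variables and a $(5m^3,1)$-certificate requires $2^{m-O(m/\log m)}$ evaluations. Algorithm 1 makes $\exp(O(\sqrt m\ln m))$ visits in expectation on the same class.*

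*Proof.* In the construction of Section 6, declare the products continuous. Take $b=h=1$, $r=\beta=m$ and $d=\lceil m/\log_2m\rceil$. There are $m(m+1)/2+1\le m^2$ continuous variables. We have $k_0\le4m^3$ and at most $8m^2\le m^3$ consistency constraints.

An evaluation reveals nothing about the random data except $F$ and $\nabla F$ at one point. Since $\beta^{-d}\le2^{-m}$, Lemma 6.3 gives
$$\rho\le(2^d+4m^3+1)\,2^{-m}.$$
The first claim follows from Lemmas 6.1 and 6.2, and the second from Theorem 5.3. □

Second, we allow only integer patches. The next result applies to HyPaD when its starting assignment is chosen without further information about the instance.

**Proposition 7.2** *An algorithm that visits only integer patches needs at least $2^m/10$ visits to solve the class of instances with $m$ binary variables and a $(1,1)$-certificate.*

*Proof.* For $u\in\{0,1\}^m$, let $\delta_u$ be the affine function that equals the $\ell_1$-distance from $u$ on $[0,1]^m$. Draw $v\in\{0,1\}^m$ and $\sigma$ uniformly and independently. Put
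$$G_1:=\sigma(1-2\delta_v)_+^2+3m\sum_{u\ne v}(1-2\delta_u)_+^2,\qquad G_2:=3\delta_v,$$
and use the constraint $(G_1\vee G_2)(x_I)\le x_0$.

The constraint implies the cut $\delta_v(x_I)\le5/6$, which excludes every assignment except $v$. At $v$ the function $G_1\vee G_2$ equals $\sigma$, so $\mathcal N=\{\sigma e\}$. At a binary point $u\ne v$ we have $G_2\le3m=G_1$. The value $3m$ and the gradient $-12m\nabla\delta_u$ at this point do not depend on $v$ or $\sigma$. Apply Lemma 6.1 with $\rho=2^{-m}$. □

Third, one may try to measure a certificate by the number of patches that produce its cuts. This fails even when fractional patches are allowed.

**Proposition 7.3** *Consider the instances with $m$ binary and $m+1$ continuous variables for which there is a set $Z$ of two integer patches such that $\mathcal R(Z)$ contains only one integer assignment. Solving this class requires at least $\exp(m/50)/20$ visits.*

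*Proof.* Write $w:=2x_I-e$, and draw $v\in\{-1,1\}^m$ and $\sigma$ uniformly and independently. Let $Q_0$ be the Euclidean ball of radius $\sqrt m/4$ about $0$, and let $Q:=\operatorname{conv}(Q_0\cup\{v\})$. We use continuous variables $y\in[-\zeta,\zeta]^m$, where $\zeta>0$ is sufficiently small in terms of $m$. With $\delta_u$ as in the previous proof, the constraints are
$$\operatorname{dist}(w+y,Q)^2\le0,\qquad \sigma\big(1-2\delta_{(v+e)/2}(x_I)\big)_+^2\le x_0 .$$

We show that the patches $w=v$ and $w=-v$ exclude every $w\in\{-1,1\}^m$ other than $v$. Let $j\ge1$ be the Hamming distance between $w$ and $v$.

Suppose that $j\le7m/8$. For small $t>0$, the vector $u:=(v+w)/2+t(w-v)$ satisfies
$$u^\top v>\tfrac{\sqrt m}4\|u\|,\qquad u^\top(w-v)>0.$$
So $u$ is normal to $Q$ at $v$. Scale it to unit length. The linearization on the patch $v$ at $y=\zeta u$ reads $u^\top(w+y-v)\le\zeta/2$, and it excludes $w$ for small $\zeta$.

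Suppose that $j>7m/8$, so that $-v^\top w>3m/4$. The projection of $-v$ onto $Q$ is $-v/4$. The linearization on the patch $-v$ at $y=0$ therefore reads $-v^\top(w+y)\le5m/8$, and it excludes $w$ for small $\zeta$. Thus the instance belongs to the class and $\mathcal N=\{\sigma e\}$.

Now fix any patch $w\in[-1,1]^m$. The projections of $w+y$ onto $Q$ and $Q_0$ agree unless
$$\|w+y\|>\tfrac{\sqrt m}4\quad\text{and}\quad v^\top(w+y)>\tfrac{\sqrt m}4\|w+y\|.$$
For small $\zeta$, these inequalities imply $v^\top w>\frac{\sqrt m}5\|w\|$. By Hoeffding's inequality, this has probability at most $\exp(-m/50)$. The left-hand side of the second constraint and its gradient vanish on the patch for all but at most one $v$. Apply Lemma 6.1 with $\rho=2\exp(-m/50)$. □

Two gaps remain. For binary variables, the exponents in Theorems 5.3 and 6.4(b) differ by a factor of order $\ln m$. We also do not know whether the dependence on $R$ persists when $R$ is much larger than every fixed power of $k$.
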